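# Reweighting the unadjusted Langevin algorithm – a sharp step size threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unadjusted Langevin algorithm (ULA) is biased. Markov chain importance sampling and Stein importance sampling aim to remove the bias afterwards, by weighting the states that the chain has visited. We determine when this is possible in high dimension. For well-conditioned log-concave targets on $\mathbb R^d$ and step size $h=d^{-\gamma}$, the answer changes at $\gamma=1/2$. If $\gamma>1/2$, we construct weights that reach every accuracy $\varepsilon$ from a run of length polynomial in $d$ and $1/\varepsilon$, without evaluating the target at new points. If $\gamma<1/2$, every estimator based on the run needs $\exp(c\,h^2d)$ steps, even for constant accuracy. When the Hessian is Lipschitz in the Frobenius norm, positive weights computable in linear time attain the Monte Carlo rate in the first regime and the optimal exponent in the second, both up to a logarithm.

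## 1 Introduction

A basic task in Bayesian computation is to approximate $\mathbb E_\mu[f]=\int f\,\mathrm d\mu$, where the probability measure $\mu$ on $\mathbb R^d$ is known through an unnormalized density $\rho=e^{-V}$. In high dimension a popular tool is the Euler discretization of the Langevin diffusion.

**Algorithm 1.1 (ULA).** Given a step size $h>0$ and a starting point $X_0$, draw $X_{k+1}\sim q(\cdot|X_k)$ for $k\ge0$, where
$$q(\cdot|x)=\mathcal N(T(x),2hI_d),\qquad T(x)=x-h\nabla V(x).$$

We work in the usual setting of the nonasymptotic theory (Dalalyan, 2017), with the smoothness constant scaled to one.

**Assumption 1.2.** The potential belongs to
$$\mathcal V(\kappa)=\{V\in C^\infty(\mathbb R^d):\ \nabla V(0)=0,\ \ \kappa^{-1}I_d\preceq\nabla^2V\preceq I_d\}.$$
Further, $\mathbb E|X_0|^2\le\kappa d$, and $f$ is measurable with $|f|\le1$.

No bound on higher derivatives is imposed. Some results improve on the subclass $\mathcal V_{\rm F}(\kappa)$ defined by
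$$\|\nabla^2V(x)-\nabla^2V(y)\|_{\rm F}\le|x-y|,$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. This condition holds, for example, for a quadratic form plus $\sum_iv_i(x_i)$ with $|v_i'''|\le1$.

The stationary distribution $\mu_h$ of ULA differs from $\mu$. For the standard Gaussian target their total variation distance is of order $\min\{1,h\sqrt d\}$, and a longer run does not reduce this error. Schuster and Klebanov (2021) proposed to keep the chain and change the estimator. Their Markov chain importance sampling (MCIS) estimator weights each state by $\rho$ divided by an estimate of the density of $\mu_h$. They asked for finite-sample bounds like those known for plain ULA. Since those bounds are polynomial in $d$, this leads to a question about all methods of this kind: *can the bias of ULA be removed from its own output at polynomial cost?*

We show that the critical step size is $d^{-1/2}$. The table gives the run length for $h=d^{-\gamma}$, fixed $\kappa\ge2$, and an accuracy $\varepsilon$ equal to any fixed negative power of $d$, which may lie far below the bias. Tildes hide a factor $\log d$.

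| | $\mathcal V(\kappa)$ | $\mathcal V_{\rm F}(\kappa)$ |
|---|---|---|
| $\gamma>1$ | $\tilde O(d^\gamma\varepsilon^{-2})$ | $\tilde O(d^\gamma\varepsilon^{-2})$ |
| $1/2<\gamma\le1$ | at most $(d/\varepsilon)^{C(\gamma)}$ | $\tilde O(d^\gamma\varepsilon^{-2})$ |
| $0<\gamma<1/2$ | $\exp(\Omega(d^{1-2\gamma}))$ | $\exp(\tilde\Theta(d^{1-2\gamma}))$ |

The lower bounds apply to every estimator that sees the target only along the trajectory. The upper bounds need weights other than those of MCIS, which requires exponentially long runs however small $h$ is.

Section 2 defines the estimators, and Section 3 states the error bounds and the lower bound. Earlier work is discussed in Section 4 and open questions in Section 5. The proofs are in Appendix A. Throughout, $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

## 2 The window and pruned importance sampling estimators

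The ideal weight of a state is $\mathrm d\mu/\mathrm d\mu_h$. For the states $X_1,\dots,X_K$, MCIS replaces it by
$$\hat w(y)=\frac{\rho(y)}{K^{-1}\sum_{j=0}^{K-1}q(y|X_j)}.$$
The denominator is a kernel density estimate. Schuster and Klebanov observed that the method does poorly on a Gaussian target in 30 dimensions. The following fact shows how it fails for ULA.

**Proposition 2.1.** *Let $V(x)=|x|^2/2$, $h\le1/10$, $X_0\sim\mu_h$ and $K\le e^{cd}$. With probability at least $1-Ce^{-cd}$, the state $X_K$ carries all but a fraction $e^{-cd}$ of the total MCIS weight.*

We avoid density estimation by using the Metropolis–Hastings ratio
$$r(x,y)=\frac{\rho(y)\,q(x|y)}{\rho(x)\,q(y|x)},\qquad r_k=r(X_{k-1},X_k).$$
Like the MCIS weights, the $r_k$ involve only $V$ and $\nabla V$ at visited states. For a window length $n$ put
$$W_k^{\rm win}=\prod_{i=1}^n r_{k-n+i}=\sum_{I\subseteq\{1,\dots,n\}}\ \prod_{i\in I}(r_{k-n+i}-1).\tag{1}$$
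Let $PF(x)=\int F(y)q(y|x)\,\mathrm dy$ and $u=\mathrm d\mu_h/\mathrm d\mu$, and write $\mathbb E_*$ for expectation when $X_0\sim\mu_h$. The factors $\rho$ in (1) telescope, so
$$\mathbb E_*[W_n^{\rm win}f(X_n)]=\int f\,P^nu\,\mathrm d\mu.\tag{2}$$
If $P^nu$ is nearly constant, the conditional mean of $W_n^{\rm win}$ given $X_n$ is therefore nearly proportional to the ideal weight.

The difficulty is that the variance of a product can grow exponentially with the number of factors. Our second estimator keeps only some terms of the sum in (1).

Fix integers $b\ge2$ and $\ell,M\ge1$, and let $n=Mb^\ell$. Split $\{1,\dots,n\}$ into $M$ consecutive blocks of level $\ell$. Split each block of level $j\ge1$ into $b$ equal consecutive blocks of level $j-1$, called its children. Blocks of level $0$ are singletons. A set $I\subseteq\{1,\dots,n\}$ assigns ranks to the blocks as follows.

* The singleton $\{i\}$ has rank $1$ if $i\in I$, and rank $0$ otherwise.
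* The rank of any other block is half the sum of the ranks of its children, rounded up.

Let $\operatorname{rk}(I)$ be the sum of the ranks of the $M$ blocks of level $\ell$, and put
$$W_k^{\rm pr}=\sum_{I:\ \operatorname{rk}(I)\le M}\ \prod_{i\in I}(r_{k-n+i}-1).\tag{3}$$

**Definition 2.2.** For $K\ge2n$, the *window estimator* $\hat S_K^{\rm win}(f)$ and the *pruned estimator* $\hat S_K^{\rm pr}(f)$ are
$$\hat S_K(f)=\frac{\sum_{K/2<k\le K}W_kf(X_k)}{\sum_{K/2<k\le K}W_k},\tag{4}$$
with $W_k=W_k^{\rm win}$ and $W_k=W_k^{\rm pr}$, respectively. The value is $0$ if the denominator vanishes.

**Remark 2.3.** Neither set of weights depends on $f$. The window weights are positive, while the pruned weights can be negative. Appendix B explains how to compute them.

**Remark 2.4.** We have $|I|\le2^\ell\operatorname{rk}(I)$. For $\gamma>1/2$ we will take $b$ to be a small power of $d$, so that $\ell$ stays bounded. At polynomial accuracy, each product in (3) then has a bounded number of factors, although the window is longer than the mixing time.

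## 3 Convergence properties of the estimators

### 3.1 The transition operator

Let $H=-\Delta+\nabla V\cdot\nabla$, viewed as a nonnegative self-adjoint operator on $L^2(\mu)$, so that $e^{-tH}$ is the Langevin semigroup. Unmarked norms and inner products refer to $L^2(\mu)$. The adjoint of $P$ is
$$P^*F(x)=\int r(x,y)F(y)\,q(y|x)\,\mathrm dy.$$
Weighting a step by $r$ thus replaces $P$ by $P^*$. Second moments of the weights are governed by the operator $NF(x)=\int r(x,y)^2F(y)\,q(y|x)\,\mathrm dy$.

**Theorem 3.1.** *Let $V\in\mathcal V(\kappa)$ and $\delta:=h\sqrt d+\sqrt{\kappa h}\le c$. Then, for an absolute constant $C_0$,*
$$\sup_{t\in\mathbb N}\|P^t-e^{-thH}\|\le C_0\delta,\qquad\|N\|\le C_0.$$

Since the semigroup is self-adjoint, it follows that $\|(P^*)^t-P^t\|\le2C_0\delta$ for all $t$. Fully weighted and unweighted blocks of any length therefore act almost identically. This is the cancellation that the pruning rule exploits.

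### 3.2 Error bounds

**Theorem 3.2 (pruned estimator).** *Let Assumption 1.2 hold, let $\varepsilon\in(0,1/2]$, and let $b\ge2$ be an integer with $b^2\delta\le c$. Set*
$$\ell=4+\lceil\log_b(\kappa/h)\rceil,\qquad M=\lceil\log_b(1/\varepsilon)\rceil.$$
*If $K\ge(b/\varepsilon)^{C\ell2^\ell}$, then $|\hat S_K^{\rm pr}(f)-\mathbb E_\mu[f]|\le\varepsilon$ with probability at least $9/10$.*

**Theorem 3.3 (window estimator).** *Let Assumption 1.2 hold and let $\varepsilon\in(0,1/2]$. Set*
$$n=\Big\lceil\frac{2\kappa}h\log\frac{\kappa d}{h\varepsilon}\Big\rceil,\qquad\omega=\begin{cases}h^3d&\text{if }V\in\mathcal V_{\rm F}(\kappa),\\h^2d&\text{otherwise,}\end{cases}$$
*and suppose that $h\le c$ and $nh^3\le c$. If $K\ge Cn\varepsilon^{-2}e^{Cn\omega}$, then $|\hat S_K^{\rm win}(f)-\mathbb E_\mu[f]|\le\varepsilon$ with probability at least $9/10$.*

On $\mathcal V_{\rm F}(\kappa)$, the choice $h=c(\kappa d\log(\kappa d/\varepsilon))^{-1/2}$ gives the run length
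$$K=O\big(\kappa^{3/2}\sqrt d\,\varepsilon^{-2}\log^{3/2}(\kappa d/\varepsilon)\big).$$
This step size depends only logarithmically on $\varepsilon$. The unweighted average needs $h=O(\varepsilon/\sqrt d)$ to have bias at most $\varepsilon$ for all $|f|\le1$, even for a Gaussian target.

### 3.3 A lower bound for all estimators

The *record* of a run consists of $X_0,\dots,X_K$ together with the values of $V$ and of all its derivatives at these points. A *post-processing estimator* is any measurable, possibly randomized, function of the record. It may depend on $f$, $h$ and $\kappa$, and its computing time is unrestricted. The law of $X_0$ is fixed and does not depend on $V$.

**Theorem 3.4.** *There is an absolute constant $\varepsilon_0\in(0,1/2]$ such that the following holds for $Cd^{-1/2}\le h\le1/2$, $K\le\exp(ch^2d)$ and $f(x)=\mathbf 1\{x_1>0\}$.*

*(i) For every law of $X_0$ and every post-processing estimator, there is $V\in\mathcal V_{\rm F}(2)$ for which the error exceeds $\varepsilon_0$ with probability at least $1/5$.*

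*(ii) If $X_0\sim\mathcal N(0,2I_d)$, there are two potentials in $\mathcal V_{\rm F}(2)$, one with $\mathbb E_\mu[f]\ge0.99$ and one with $\mathbb E_\mu[f]\le0.01$, whose records can be coupled to agree with probability at least $0.99$.*

The reason is geometric. For a Gaussian target, $\mu$ and $\mu_h$ concentrate near spheres whose radii differ by about $h\sqrt d$. The target can be changed near the inner sphere without the chain noticing. Part (i) shows that crossing that sphere during burn-in does not help enough.

### 3.4 The threshold

Fix an initial law as in Assumption 1.2. For a class $\mathcal V$ of potentials, let $K^*(\mathcal V,\varepsilon)$ be the least $K$ with the following property: for every $|f|\le1$, some post-processing estimator has error at most $\varepsilon$ with probability at least $9/10$ for all $V\in\mathcal V$.

**Theorem 3.5 (main result).** *Fix $\kappa\ge2$ and $\gamma>0$, and let $h=d^{-\gamma}$ with $d\ge d_0(\gamma,\kappa)$.*

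*(i) If $\gamma>1/2$, then $K^*(\mathcal V(\kappa),\varepsilon)\le(d/\varepsilon)^{C(\gamma)}$ for all $\varepsilon\in(0,1/2]$. The bound is attained by an estimator that runs in polynomial time.*

*(ii) If $\gamma<1/2$, then $K^*(\mathcal V(\kappa),\varepsilon_0)\ge\exp(cd^{1-2\gamma})$. Moreover,*
$$c\,d^{1-2\gamma}\le\log K^*(\mathcal V_{\rm F}(\kappa),\varepsilon_0)\le C\kappa\,d^{1-2\gamma}\log d.$$

The exponent $C(\gamma)$ from our proof is very large, and grows like $2^{O(1/(2\gamma-1))}$ as $\gamma\downarrow1/2$. The pruned estimator serves to locate the threshold under the standard assumptions. The window estimator is the one intended for use.

## 4 Related work

Mixture weights built from the proposal densities of a chain appear in Kong et al. (2003), Tan (2006) and Schuster and Klebanov (2021). Rudolf and Sprungk (2020) analyze weights that use a single proposal density. Azaïs et al. (2018) and Aeckerle-Willems et al. (2026) prove rates for importance sampling with kernel density estimates built from a Markov chain. These rates deteriorate with the dimension.

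A second family of corrections uses Stein operators. It includes black-box importance sampling (Liu and Lee, 2017), control functionals (Oates et al., 2017) and Stein thinning (Riabiz et al., 2022). Hodgkinson et al. (2020) prove that Stein importance sampling is consistent for unadjusted chains, which is the result closest in purpose to ours. We know of no earlier bound, polynomial in $d$ and $1/\varepsilon$, for correcting a ULA run of fixed step size over all bounded test functions. Theorem 3.4 applies to MCIS and to all of these Stein methods.

Products of backward and forward transition densities are classical weights (Jarzynski, 1997; Neal, 2001; Del Moral et al., 2006). Sivak et al. (2013) use them to correct discretized Langevin dynamics started from exact samples of the target. Sivak et al. (2014) give a scaling argument for the step size this requires in the underdamped case. Sliding windows of likelihood ratios are used for off-policy evaluation by Hu and Wager (2023). The window estimator combines these ideas, and our contribution there is Theorem 3.3.

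Tang et al. (2020) truncate expansions like (1) by degree. Our truncation by rank is inspired by multigrid cycles and by recursive error reduction in derandomization (Braverman et al., 2020; Chattopadhyay and Liao, 2023). Chatterjee and Diaconis (2018) show that ordinary importance sampling needs a sample size exponential in the relative entropy. This suggests the exponent $h^2d$, but does not constrain other estimators.

Girsanov comparisons between ULA and the diffusion are standard (Dalalyan, 2017; Chewi et al., 2022), as are the functional inequalities for ULA that we use (Vempala and Wibisono, 2019). The modified diffusion in Lemma A.3 is in the spirit of modified equations (Abdulle et al., 2014). Pedrotti and Whalley (2026) prove a Wasserstein bias of order $h\sqrt d$ under the same Hessian bounds as ours. Writing the mean local error as the generator applied to a corrector, as we do for Theorem 3.1, is related to their argument and to that of Chen et al. (2026). These works bound the bias, whereas we remove it.

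Our lower bound does not concern algorithms that alter the chain or evaluate the target elsewhere. Such algorithms achieve high accuracy at polynomial cost (Altschuler and Chewi, 2024).

## 5 Conclusion and outlook

For step sizes polynomially below $d^{-1/2}$, a polynomially long ULA run contains enough information to remove its own bias to any polynomial order. For step sizes polynomially above $d^{-1/2}$ it does not, in the worst case. Post-processing can thus make a small bias negligible, but it cannot justify a step size independent of the dimension.

Three questions remain. We do not know whether the Monte Carlo rate is attainable on all of $\mathcal V(\kappa)$ for $1/2<\gamma<1$. We also do not know whether the exponent $h^2d$ is attained on that larger class when $\gamma<1/2$. Finally, it would be useful to find the corresponding thresholds for underdamped and Hamiltonian schemes.

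## Appendix A. Proofs

Write $\bar f=f-\mathbb E_\mu[f]$ and $\lambda=1-h/\kappa$. We always have $h\le1/2$, so $T$ is $\lambda$-Lipschitz with $T(0)=0$.

### A.1 From moments to error bounds

A probability measure satisfies $\mathrm{LSI}(\sigma^2)$ if $\operatorname{Ent}(F)\le\frac{\sigma^2}2\int|\nabla F|^2/F$ for all smooth $F>0$. We use the following standard facts (Bakry et al., 2014, Chapter 5).

* $\mathcal N(z,\sigma^2I_d)$ satisfies $\mathrm{LSI}(\sigma^2)$, and $\mu$ satisfies $\mathrm{LSI}(\kappa)$.
* The constant is multiplied by $\lambda^2$ under a $\lambda$-Lipschitz map, adds under convolution, and passes to weak limits.
* $\mathrm{LSI}(\sigma^2)$ implies $\operatorname{Var}(F)\le\sigma^2\int|\nabla F|^2$. It also implies that a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$.

By contraction, ULA converges to a unique stationary law $\mu_h$. By the facts above, $\mu_h$ satisfies the LSI with constant $2h/(1-\lambda^2)\le2\kappa$. The second moments of $\mu$ and $\mu_h$ are at most $\kappa d$ and $2\kappa d$. Consequently
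$$\mathbb E\exp\big(c|X|^2/(\kappa d)\big)\le2\qquad\text{for }X\sim\mu\text{ or }X\sim\mu_h.\tag{5}$$

Differentiating the Gaussian density gives $|\nabla PF|^2\le\frac{\lambda^2}{2h}(P(F^2)-(PF)^2)$. The Poincaré inequality for $\mu_h$ then yields $\operatorname{Var}(PF)\le\frac{\lambda^2}{1-\lambda^2}(\operatorname{Var}F-\operatorname{Var}PF)$, that is,
$$\operatorname{Var}_{\mu_h}(PF)\le\lambda^2\operatorname{Var}_{\mu_h}(F).\tag{6}$$

**Lemma A.1.** *Let $W_k$ be a fixed function of $(X_{k-n},\dots,X_k)$ such that*
$$a:=\mathbb E_*W_n>0,\qquad\mathbb E_*W_n^2\le\Theta a^2,\qquad|\mathbb E_*[W_n\bar f(X_n)]|\le\varepsilon a/4.$$
*Put $t_*=(\kappa/h)\log(2\kappa d/h)$. If $K\ge C\Theta\varepsilon^{-2}(n+t_*)$, then (4) has error at most $\varepsilon$ with probability at least $9/10$.*

*Proof.* Couple the chain with a stationary copy, using the same noise for $t-1$ steps and a maximal coupling in the last step. They differ at time $t$ with probability at most $3\lambda^t\sqrt{\kappa d/h}$. For $t=\lfloor K/2\rfloor-n\ge6t_*$ this is at most $1/20$. It remains to treat the stationary chain.

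Let $Y_k$ be either $W_k$ or $W_k\bar f(X_k)$. The Markov property and (6) give
$$|\operatorname{Cov}(Y_k,Y_{k+j})|\le4\Theta a^2\lambda^{\max\{j-n,0\}}.$$
The average of $Y_k$ over $K/2<k\le K$ therefore has variance at most $C\Theta a^2(n+\kappa/h)/K$. By Chebyshev's inequality, with probability at least $19/20$ the average of $W_k$ is at least $a/2$ and that of $W_k\bar f(X_k)$ is at most $\varepsilon a/2$ in modulus. ∎

### A.2 Comparison with a reversible kernel

Below, $B$ is a standard Brownian motion in $\mathbb R^d$.

**Lemma A.2.** *Let $m_t=\int_0^t\Gamma_s\,\mathrm dB_s$ with $\|\Gamma_s\|_{\rm op}\le C_1$. If $0\le8C_1^2\tau h\le1$, then for $t\le h$,*
$$\mathbb Ee^{\tau|m_t|^2}\le\Big(\mathbb E\exp\Big(4\tau\int_0^h\|\Gamma_s\|_{\rm F}^2\,\mathrm ds\Big)\Big)^{1/2}.$$

*Proof.* The function $\tau_t=4\tau/(1+8C_1^2\tau t)$ lies in $[2\tau,4\tau]$ and solves $\dot\tau_t=-2C_1^2\tau_t^2$. By Itô's formula, $\exp(\tau_t|m_t|^2-\int_0^t\tau_s\|\Gamma_s\|_{\rm F}^2\,\mathrm ds)$ is a supermartingale. Hence $\mathbb E\exp(2\tau|m_t|^2-4\tau\int_0^h\|\Gamma_s\|_{\rm F}^2\,\mathrm ds)\le1$. The claim follows by Cauchy–Schwarz. ∎

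**Lemma A.3.** *Let $h\le c$. There is a $\mu$-reversible transition density $s$ such that, for all $x$ and all integers $|p|\le20$,*
$$\int\Big(\frac{q(y|x)}{s(y|x)}\Big)^ps(y|x)\,\mathrm dy\le e^{\bar\omega(x)},\qquad\bar\omega(x):=C\big(\omega+h^3|\nabla V(x)|^2\big),\tag{7}$$
*in each of the following cases:*

*(a) $V\in\mathcal V(\kappa)$ and $\omega=h^2d$, where $s$ can be taken to be the density of $e^{-hH}$;*

*(b) $V\in\mathcal V_{\rm F}(\kappa)$ and $\omega=h^3d$.*

*Proof.* Write $A=\nabla^2V$. Put $\alpha_t=0$ in case (a) and $\alpha_t=3h\,\mathbf 1_{[h/3,2h/3]}(t)$ in case (b). Let $Z_0=x$ and
$$\mathrm dZ_t=\big[\alpha_t\nabla\Delta V-(I+\alpha_tA)\nabla V\big](Z_t)\,\mathrm dt+\sqrt2\,(I+\alpha_tA(Z_t))^{1/2}\,\mathrm dB_t.$$
In case (b), the contraction of $\nabla^3V$ with any matrix $E$ satisfies $|\nabla^3V:E|\le\|E\|_{\rm F}$. In particular $|\nabla\Delta V|\le\sqrt d$. So in both cases the coefficients are smooth in space and of linear growth.

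The generator is $F\mapsto e^V\operatorname{div}(e^{-V}(I+\alpha_tA)\nabla F)$. Hence the evolution over each third of $[0,h]$ is $\mu$-reversible. The first and last of these three kernels coincide, so the law $s(\cdot|x)$ of $Z_h$ defines a $\mu$-reversible kernel.

*Displacement.* Let $J=\int_0^h|Z_t-x|^2\,\mathrm dt$, and let $\tilde m$ be the martingale part of $Z$. The drift is bounded by $2|\nabla V(x)|+3h\sqrt d+2|Z_t-x|$. Squaring the resulting bound on $|Z_t-x|$, integrating, and absorbing a term $Ch^2J$ gives
$$J\le Ch^3(d+|\nabla V(x)|^2)+C\int_0^h|\tilde m_t|^2\,\mathrm dt.$$
Jensen's inequality in $t$ and Lemma A.2 yield
$$\mathbb Ee^{\tau J}\le\exp\big(C\tau(h^2d+h^3|\nabla V(x)|^2)\big),\qquad0\le\tau\le c/h^2.\tag{8}$$

*Representation of the endpoint.* We claim that
$$Z_h=T(x)+\sqrt2\int_0^h\Sigma_t(\mathrm dB_t+\theta_t\,\mathrm dt),\qquad\mathbb E\exp\Big(10^4\int_0^h|\theta_t|^2\,\mathrm dt\Big)\le e^{\bar\omega(x)},\tag{9}$$
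with deterministic symmetric matrices $\Sigma_t$ and an adapted process $\theta$. In case (a), take $\Sigma_t=I$ and $\theta_t=(\nabla V(x)-\nabla V(Z_t))/\sqrt2$, and use (8).

In case (b), let $Y_t=Z_t-(h-t)\nabla V(Z_t)$, so that $Y_0=T(x)$ and $Y_h=Z_h$. Itô's formula gives $\mathrm dY_t=\beta_t\,\mathrm dt+\sqrt2\,\sigma_t(A(Z_t))\,\mathrm dB_t$, where
$$\sigma_t(a)=(1-(h-t)a)(1+\alpha_ta)^{1/2}$$
and, with all functions evaluated at $Z_t$,
$$\beta_t=\nabla V+(I-(h-t)A)\big(\alpha_t\nabla\Delta V-(I+\alpha_tA)\nabla V\big)-(h-t)\nabla^3V:(I+\alpha_tA).$$
The terms of order zero in $h$ cancel, so $|\beta_t|\le Ch(\sqrt d+|\nabla V(Z_t)|)$.

Since $\alpha_t\le9(h-t)$, the function $\sigma_t$ is $C(h-t)$-Lipschitz on $[0,1]$, with $\sigma_t(0)=1$. A scalar Lipschitz function is Lipschitz with the same constant on symmetric matrices in the Frobenius norm. Put
$$\Sigma_t=\sigma_t(A(x)),\qquad\Gamma_t=\frac{\sigma_t(A(Z_t))-\Sigma_t}{h-t},\qquad m_t=\int_0^t\Gamma_s\,\mathrm dB_s.$$
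Then $\|\Gamma_t\|_{\rm op}\le C$ and $\|\Gamma_t\|_{\rm F}\le C|Z_t-x|$. Because $\int_0^h(h-t)\,\mathrm dm_t=\int_0^hm_t\,\mathrm dt$, the identity in (9) holds with $\theta_t=\Sigma_t^{-1}(m_t+\beta_t/\sqrt2)$. Moreover,
$$\int_0^h|\theta_t|^2\,\mathrm dt\le C\int_0^h|m_t|^2\,\mathrm dt+Ch^3(d+|\nabla V(x)|^2)+Ch^2J.$$
By Jensen's inequality and Lemma A.2, $\mathbb E\exp(C\int_0^h|m_t|^2\,\mathrm dt)\le\mathbb Ee^{C'hJ}$ for another absolute constant $C'$. Cauchy–Schwarz and (8) now give the bound in (9).

*Change of measure.* Let $\mathcal E=\exp(-\int_0^h\theta\cdot\mathrm dB-\frac12\int_0^h|\theta|^2\,\mathrm dt)$. Novikov's condition holds by (9). By Girsanov's theorem, $Z_h$ has the density $\tilde q=\mathcal N(T(x),2\int_0^h\Sigma_t^2\,\mathrm dt)$ under $\mathcal E\cdot\mathbb P$. Thus $s(\cdot|x)$ has a positive density, and $(\tilde q/s)(Z_h)=\mathbb E[\mathcal E|Z_h]$. For integers $|p|\le41$, Jensen's inequality and Cauchy–Schwarz give
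$$\int(\tilde q/s)^ps\le\mathbb E\mathcal E^p\le\Big(\mathbb E\exp\Big((2p^2-p)\int_0^h|\theta_t|^2\,\mathrm dt\Big)\Big)^{1/2}\le e^{\bar\omega(x)}.$$
In case (a) we have $\tilde q=q$, and the proof is complete.

In case (b), $\int_0^h\alpha_t\,\mathrm dt=h^2=\int_0^h2(h-t)\,\mathrm dt$. Hence $\int_0^h\sigma_t(a)^2\,\mathrm dt=h(1+O(h^2))$ uniformly in $a\in[0,1]$. For univariate Gaussians with equal means and variance ratio $1+\eta$, the $p$th moment of the likelihood ratio is
$$(1+\eta)^{(1-p)/2}(1+(1-p)\eta)^{-1/2}=1+O(\eta^2).$$
Diagonalizing $A(x)$ gives $\int(q/\tilde q)^p\tilde q\le e^{Ch^4d}$ for $|p|\le40$. Finally,
$$\int(q/s)^ps\le\Big(\int(q/\tilde q)^{2p}\tilde q\Big)^{1/2}\Big(\int(\tilde q/s)^{2p-1}s\Big)^{1/2},$$
which proves (7) after enlarging $C$. ∎

### A.3 Proof of Theorem 3.1

Write $Q_t=e^{-tH}$ and $Q=Q_h$, with transition density $s$. We use these standard properties of the Langevin semigroup for $V\in\mathcal V(\kappa)$ (Bakry et al., 2014, Chapters 3 and 4).

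* $C_c^\infty$ is a core for $H$, and $Q_t$ does not increase Lipschitz constants.
* The local Poincaré inequality $\operatorname{Var}_{s(\cdot|x)}(F)\le2h\,Q(|\nabla F|^2)(x)$ holds.
* The spectral gap of $H$ is at least $1/\kappa$.
* Bochner's inequality $\|HF\|^2\ge\|\nabla^2F\|^2+\kappa^{-1}\|\nabla F\|^2$ holds, where matrix fields carry the Frobenius norm.

Put $D=d+1/h$ and $\Omega=\{x:h|\nabla V(x)|^2\le D\}$. Since $h^2D\le\delta^2$, Lemma A.3(a) holds with $\bar\omega\le C\delta^2$ on $\Omega$.

**Step 1: the region of large gradients.** Multiplication by the square root of the density of $\mu$ maps $L^2(\mu)$ unitarily onto $L^2(\mathrm dx)$. Let $\varphi$ be the density of $\mathcal N(0,2hI_d)$. Under this map the kernel of $P$ becomes
$$k(x,y)=\varphi(y-x)\exp\Big(\tfrac12\big[V(y)-V(x)-\nabla V(x)\cdot(y-x)\big]-\tfrac h4|\nabla V(x)|^2\Big),$$
and that of $N$ becomes $k(y,x)^2/k(x,y)$. The square bracket lies in $[0,|y-x|^2/2]$.

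Let $m=\max\{|\nabla V(x)|,|\nabla V(y)|\}$. The Lipschitz property of $\nabla V$ gives
$$m^2\le2|\nabla V(x)|^2+2|y-x|^2,\qquad\tfrac54m^2\le2|\nabla V(y)|^2+\tfrac{10}3|y-x|^2.$$
Hence both kernels are at most $\varphi(y-x)\exp(|y-x|^2-hm^2/16)$. Also $\int\varphi(z)e^{|z|^2}\,\mathrm dz\le e^{4hd}$. By Young's inequality, $P$ and $N$ are bounded, and the parts of their kernels outside $\Omega\times\Omega$ have operator norm at most $e^{4hd-D/16}\le e^{-D/32}$.

The same map turns $H$ into $-\Delta+U$ with $U=\frac14|\nabla V|^2-\frac12\Delta V$. By the Feynman–Kac formula and Cauchy–Schwarz,
$$|e^{h(\Delta-U)}F(x)|^2\le\mathbb E\Big[e^{-2\int_0^hU(x+\sqrt2B_t)\,\mathrm dt}\Big]\,(\varphi*F^2)(x).$$
Here $-2U(x+\sqrt2B_t)\le d-\frac14|\nabla V(x)|^2+|B_t|^2$. For $x\notin\Omega$ the expectation is therefore at most $e^{2hd-D/4}$. Altogether,
$$\|\mathbf 1_{\Omega^c}(P-Q)\|\le2e^{-D/32}\le Ch^2.\tag{10}$$

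Let $(Z,Z')$ have law $\mu(\mathrm dx)s(y|x)\,\mathrm dy$, and put $l(x,y)=q(y|x)/s(y|x)$. Reversibility gives $r(x,y)=l(y,x)/l(x,y)$. For $F,G\ge0$ supported in $\Omega$, Cauchy–Schwarz and (7) give
$$\langle G,NF\rangle=\mathbb E\big[G(Z)\,l(Z,Z')^{-1}\cdot l(Z',Z)^2F(Z')\big]\le e^{C\delta^2}\|G\|\|F\|.$$
This proves $\|N\|\le C$.

**Step 2: reduction to the error in the mean.** For $x\in\Omega$, (7) with $p=2$ gives
$$|(P-Q)F(x)|^2\le C\delta^2\operatorname{Var}_{s(\cdot|x)}(F).\tag{11}$$
Together with (10), this implies
$$\|P-Q\|\le C\delta.\tag{12}$$
For $F\in C_c^\infty$ let $v=Q\nabla F$, taken componentwise. Apply (11) to $y\mapsto F(y)-v(x)\cdot y$ and use the local Poincaré inequality twice. On $\Omega$ we obtain
$$|(P-Q)F-e\cdot v|^2\le C\delta^2h^2\,Q\big(\|\nabla^2F\|_{\rm F}^2\big),\qquad e:=\int_0^h(Q_t\nabla V-\nabla V)\,\mathrm dt.\tag{13}$$
The vector $e(x)$ is the difference between the means of $q(\cdot|x)$ and $s(\cdot|x)$.

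**Step 3: the error in the mean.** We show that every vector field $v$ with $v,\nabla v\in L^2(\mu)$ satisfies
$$\|e\cdot v\|\le C\big(h^{3/2}\|v\|+h^2\sqrt d\,\|\nabla v\|\big).\tag{14}$$
By density and Fatou's lemma we may assume $v\in C_c^\infty$.

The field $e$ is $2h$-Lipschitz. By (8),
$$|e|\le(h\,\mathbb EJ)^{1/2}\le C(h^{3/2}\sqrt d+h^2|\nabla V|).$$
Integration by parts gives $\int|\nabla V|^2|v|^2\,\mathrm d\mu=\int(\Delta V|v|^2+\nabla V\cdot\nabla|v|^2)\,\mathrm d\mu$. It follows that $\||\nabla V|\,|v|\|^2\le2d\|v\|^2+4\|\nabla v\|^2$, and so
$$\||e|\,|v|\|\le C\big(h^{3/2}\sqrt d\,\|v\|+h^2\|\nabla v\|\big).\tag{15}$$

Next, $e=-H\Phi$, where $\Phi=\int_0^h(h-t)Q_t\nabla V\,\mathrm dt$ is $(h^2/2)$-Lipschitz. The Jacobian of $\Phi$ thus has operator norm at most $h^2/2$ and Frobenius norm at most $h^2\sqrt d/2$. A second integration by parts gives
$$\begin{aligned}\|e\cdot v\|^2&=-\sum_i\int\nabla\big((e\cdot v)v_i\big)\cdot\nabla\Phi_i\,\mathrm d\mu\\&\le\frac{h^2}2\Big(2h\|v\|^2+\||e|\,|v|\|\,\|\nabla v\|+\sqrt d\,\|e\cdot v\|\,\|\nabla v\|\Big).\end{aligned}$$
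Insert (15), and absorb $\|e\cdot v\|$ from the last term into the left side. This proves (14).

For $v=Q\nabla F$ we have $\|v\|\le\|\nabla F\|\le\sqrt\kappa\,\|HF\|$ and $\|\nabla v\|\le\|\nabla^2F\|\le\|HF\|$. Also, $P-Q$ annihilates constants and $\|F-\mathbb E_\mu F\|\le\kappa\|HF\|$. Combining (10), (13) and (14) gives
$$\|(P-Q)F\|\le C\big(\delta h+h^{3/2}\sqrt\kappa+h^2\sqrt d+\kappa h^2\big)\|HF\|\le C\delta h\|HF\|.$$
This extends to the domain of $H$. Use it on the spectral subspace $\{hH\le1\}$, and use (12) on the orthogonal complement. Since $\min\{a,1\}\le2(1-e^{-a})$ for $a\ge0$,
$$\|(P-Q)F\|\le C\delta\|(I-Q)F\|\qquad\text{for all }F\in L^2(\mu).\tag{16}$$

**Step 4: all powers.** The operator $Q$ is self-adjoint with spectrum in $[0,1]$. Fix $t\ge1$, and let $\mathcal C$ be the boundary of the triangle with vertices $1+1/t$ and $(-1\pm\mathrm i)/2$. Write $\varrho(\zeta)=\operatorname{dist}(\zeta,[0,1])$.

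On the slanted sides, $\zeta=(1-\tau)(1+1/t)+\tau(-1\pm\mathrm i)/2$ with $\tau\in[0,1]$. There,
$$|\zeta|^t\le e^{1-t\tau/4},\qquad|1-\zeta|\le3\tau+\frac1t,\qquad\varrho(\zeta)\ge\max\Big\{\frac\tau2,\frac1t-\frac{5\tau}2\Big\}\ge\frac{\tau+1/t}8.$$
On the vertical side, $|\zeta|\le1$ and $\varrho(\zeta)\ge1/2$. So $\|(I-Q)(\zeta-Q)^{-1}\|\le1+|1-\zeta|/\varrho(\zeta)\le C$ on $\mathcal C$. By (16),
$$\|(P-Q)(\zeta-Q)^{-1}\|\le C\delta\le1/2.$$

A Neumann series shows that no operator $Q+a(P-Q)$ with $a\in[0,1]$ has spectrum on $\mathcal C$, and that
$$\|(\zeta-P)^{-1}-(\zeta-Q)^{-1}\|\le C\delta/\varrho(\zeta).$$
The Riesz projection associated with $\mathcal C$ is continuous in $a$ and equals $I$ at $a=0$. It therefore equals $I$ at $a=1$, so $\mathcal C$ encloses the spectrum of $P$. Cauchy's formula now gives
$$\|P^t-Q^t\|\le C\delta\oint_{\mathcal C}\frac{|\zeta|^t}{\varrho(\zeta)}\,|\mathrm d\zeta|\le C\delta\Big(1+\int_0^1te^{-t\tau/4}\,\mathrm d\tau\Big)\le C\delta.\qquad∎$$

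### A.4 Proof of Theorem 3.2

Put $R=30b$. Since $b^2\delta\le c$, we may assume $2C_0\delta\le R^{-2}$. Theorem 3.1 gives, for all $t$,
$$\|P^t\|\le2,\qquad\|(P^*)^t-P^t\|\le R^{-2}.\tag{17}$$
For bounded continuous $F$ we have $\mathbb E_{\mu_h}F-\mathbb E_\mu F=\lim_t\langle1,(P^t-Q^t)F\rangle$. Hence $\|u-1\|\le C_0\delta\le1$, and $\|u\|\le2$.

**Step 1: a generating polynomial.** For $I\subseteq\{1,\dots,n\}$, let $P_I$ be the ordered product of $n$ operators whose $i$th factor is $P^*-P$ if $i\in I$, and $P$ otherwise. By the Markov property,
$$\mathbb E_*[W_n^{\rm pr}F(X_n)]=\langle u,\tilde PF\rangle,\qquad\tilde P:=\sum_{\operatorname{rk}(I)\le M}P_I.$$
Define operator-valued polynomials by $G_0(z)=P+z(P^*-P)$ and
$$G_{j+1}(z)=\sum_iz^{\lceil i/2\rceil}A_i,\qquad\text{where }G_j(z)^b=\sum_iz^iA_i.$$
By induction, $G_j(0)=P^{b^j}$ and $G_j(1)=(P^*)^{b^j}$. The definition of the rank says exactly that
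$$G_\ell(z)^M=\sum_Iz^{\operatorname{rk}(I)}P_I.$$

**Step 2: a bound that holds at every level.** We claim that, for all $j$,
$$\|G_j(z)-P^{b^j}\|\le15/R\qquad\text{for complex }|z|\le R.\tag{18}$$
For $j=0$ this follows from (17). Assume it for $j$, and expand the $b$th power of $P^{b^j}+(G_j(z)-P^{b^j})$. A term with $i$ difference factors contains at most $i+1$ uninterrupted powers of $P$, each of norm at most $2$. Therefore
$$\|G_j(z)^b\|\le2(1+30/R)^b\le6\qquad\text{for }|z|\le R.$$
Cauchy's estimate gives $\|A_i\|\le6R^{-i}$.

Now $A_0=P^{b^{j+1}}$ and $\sum_{i\ge1}A_i=(P^*)^{b^{j+1}}-P^{b^{j+1}}$. Hence
$$G_{j+1}(z)-P^{b^{j+1}}=z\big((P^*)^{b^{j+1}}-P^{b^{j+1}}\big)+\sum_{i\ge3}(z^{\lceil i/2\rceil}-z)A_i.$$
By (17), for $|z|\le R$ the norm of the right side is at most
$$\frac1R+12\sum_{i\ge3}R^{-\lfloor i/2\rfloor}=\frac1R+\frac{12}R\Big(1+\frac2{R-1}\Big)\le\frac{15}R.$$
This proves (18).

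In particular $\|G_\ell(z)^M\|\le3^M$ for $|z|\le R$. Another application of Cauchy's estimate, together with $b^{-M}\le\varepsilon$, gives
$$\|\tilde P-(P^*)^n\|\le3^M\sum_{i>M}R^{-i}=\frac{(10b)^{-M}}{R-1}\le\frac\varepsilon{500}.\tag{19}$$

**Step 3: bias.** We have $b^\ell h/\kappa\ge b^4\ge\log(2R^2)$. Theorem 3.1 and the spectral gap therefore give $\|P^{b^\ell}F\|\le R^{-2}\|F\|$ whenever $\mathbb E_\mu F=0$. Since $P$ preserves constants, each application of $P^{b^\ell}$ multiplies the standard deviation under $\mu$ by at most $R^{-2}$. Using $\|\bar f\|\le1$, we get
$$|\langle P^nu,\bar f\rangle|\le R^{-2M}\le\varepsilon/900.$$
Also $\langle P^nu,1\rangle=1+\langle(P^n-Q^n)u,1\rangle\ge1-R^{-2}$. With (19), it follows that
$$a=\mathbb E_*W_n^{\rm pr}\ge1/2,\qquad|\mathbb E_*[W_n^{\rm pr}\bar f(X_n)]|\le\varepsilon/100\le\varepsilon a/4.$$

**Step 4: variance.** Since $(r-1)^2\le r^2+1$, the Markov property and (17) give
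$$\mathbb E_*\prod_{i\in I}(r_i-1)^2\le\|u\|\,2^{|I|+1}\|N+P\|^{|I|}\le4C^{|I|}.$$
Every set in (3) has at most $m=2^\ell M\le n$ elements. There are at most $(\mathrm en/m)^m\le(\mathrm eb^\ell)^m$ such sets. By Minkowski's inequality and $b^M\le b/\varepsilon$,
$$\mathbb E_*(W_n^{\rm pr})^2\le4(Cb^\ell)^{2m}\le(b/\varepsilon)^{C\ell2^\ell}.$$
Finally, $n\le(b/\varepsilon)^{\ell+1}$, and $t_*\le Cb^{2\ell}$ because $d\le h^{-2}$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 3.3

Put $\Lambda=1+n\omega$ and $W=W_n^{\rm win}$. Note that $\lambda^{2n}\le(h\varepsilon/(\kappa d))^4$ and $\Lambda\le1+d/h$.

**Step 1: moments.** Let $(Z_0,\dots,Z_n)$ be the chain with $Z_0\sim\mu$ and the transition density $s$ of Lemma A.3. With $l(x,y)=q(y|x)/s(y|x)$, put
$$L=\prod_{k=1}^nl(Z_{k-1},Z_k),\qquad\check L=\prod_{k=1}^nl(Z_k,Z_{k-1}).$$
By reversibility, $L$ and $\check L$ have the same law, and $\prod_kr(Z_{k-1},Z_k)=\check L/L$.

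For integers $|p|\le10$, (7) gives $\mathbb E[L^{2p}\exp(-\sum_{k<n}\bar\omega(Z_k))]\le1$. By Cauchy–Schwarz and Jensen's inequality, $\mathbb EL^p\le(\int e^{n\bar\omega}\,\mathrm d\mu)^{1/2}$.

Normalize $V(0)=0$, so that $|\nabla V|^2\le2V$. Convexity gives $V((1-\tau)x)\le(1-\tau)V(x)$, and hence $\int e^{\tau V}\,\mathrm d\mu\le(1-\tau)^{-d}$ for $0\le\tau<1$. Since $nh^3\le c$, we conclude that
$$\mathbb EL^p\le e^{C\Lambda}\qquad(|p|\le10).\tag{20}$$

Let $\nu=\mu P^n$ and $v=\mathrm d\nu/\mathrm d\mu$. Then $v(Z_n)=\mathbb E[L|Z_n]$, so $\int v^7\,\mathrm d\mu\le e^{C\Lambda}$.

Run ULA from independent points $X\sim\mu_h$ and $X'\sim\mu$, with the same noise for $n-1$ steps. This writes $\mu_h$ and $\nu$ as mixtures of Gaussians with covariance $2hI_d$, whose means differ by at most $\lambda^n|X-X'|$. Joint convexity of $(x,y)\mapsto x^8y^{-7}$ and (5) give
$$\int\Big(\frac{\mathrm d\mu_h}{\mathrm d\nu}\Big)^8\mathrm d\nu\le\mathbb E\exp\big(14\lambda^{2n}|X-X'|^2/h\big)\le4.$$
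By Cauchy–Schwarz,
$$\int u^4\,\mathrm d\mu=\int\Big(\frac{\mathrm d\mu_h}{\mathrm d\nu}\Big)^4v^3\,\mathrm d\nu\le e^{C\Lambda},\qquad\int u^2\,\mathrm d\nu=\int u^2v\,\mathrm d\mu\le e^{C\Lambda}.$$
For $p\in\{-1,2\}$, Hölder's inequality with exponents $2,4,4$ and (20) yield
$$\mathbb E_*W^p=\mathbb E[u(Z_0)\check L^pL^{1-p}]\le e^{C\Lambda}.$$
Thus $a=\mathbb E_*W\ge1/\mathbb E_*W^{-1}\ge e^{-C\Lambda}$, and $\mathbb E_*W^2\le e^{C\Lambda}a^2$.

**Step 2: bias.** By (2), $a=\int u\,\mathrm d\nu$ and $\mathbb E_*[Wf(X_n)]/a=\mathbb E_{\tilde\mu}[f]$, where $\mathrm d\tilde\mu=a^{-1}P^nu\,\mathrm d\mu$.

Write $\mathcal I(F)=|\nabla F|^2/F$. For bounded positive $F$,
$$\mathcal I(PF)\le h^{-1}\big(P(F\log F)-PF\log PF\big).$$
Indeed, the mean of the Gaussian $q(\cdot|x)$ tilted by $F$ is at distance at least $2h|\nabla\log PF(x)|$ from $T(x)$. The square of this distance is at most $4h$ times the relative entropy of the tilted law with respect to $q(\cdot|x)$. If $F$ is also smooth with bounded gradient, Cauchy–Schwarz gives $\mathcal I(PF)\le\lambda^2P\mathcal I(F)$.

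Apply $\mathrm{LSI}(\kappa)$ for $\mu$, then the second of these inequalities $n-1$ times, then the first, and finally Jensen's inequality. This gives
$$\operatorname{Ent}_\mu(P^nF)\le\frac{\kappa\lambda^{2n-2}}{2h}\operatorname{Ent}_\nu(F).$$
By truncation and Fatou's lemma the inequality holds for $F=u$. Dividing by $a$ and using Jensen's inequality again,
$$\operatorname{KL}(\tilde\mu\|\mu)\le\frac{\kappa\lambda^{2n-2}}{2h}\log\frac{\int u^2\,\mathrm d\nu}{a^2}\le C\frac\kappa h\lambda^{2n}\Lambda\le Ch^2\varepsilon^4\le\frac{\varepsilon^2}{32}.$$
Pinsker's inequality gives $|\mathbb E_{\tilde\mu}[f]-\mathbb E_\mu[f]|\le\varepsilon/4$. Since $t_*\le n$, Lemma A.1 with $\Theta=e^{C\Lambda}$ completes the proof. ∎

### A.6 Proof of Theorem 3.4

We multiply all coordinates by $\sqrt{3/4}$. This replaces $h$ by $3h/4$, which we again call $h$. It now suffices to construct potentials with minimum at $0$, Hessian between $\frac23I_d$ and $\frac43I_d$, and Frobenius–Lipschitz constant at most one.

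Write $x=(x_1,x')$ and put
$$m=d-1,\qquad V_0(x)=|x|^2/2,\qquad\sigma^2=(1-h/2)^{-1},\qquad g=(\sigma-1)\sqrt m.$$
Then $h\sqrt m/4\le g\le\sqrt m$. By assumption, $g$ and $m$ exceed any prescribed absolute constant. Let $\mu_0=\mathcal N(0,I_d)$. Fix a smooth even function $\psi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and is supported in $(-3,3)$.

**Admissible perturbations.** We perturb $V_0$ by functions of the form
$$\eta\,s^2\chi_1(x_1/s)\,\chi_2\big((|x'|-\sqrt m)/s\big),\qquad1\le s\le\sqrt m,$$
which vanish for $|x'|\le\sqrt m/2$. Here $\chi_1,\chi_2$ and their first three derivatives are bounded by absolute constants.

The Hessian of such a function has two parts. The first acts on the plane spanned by the first coordinate vector and $x'/|x'|$. Its Frobenius norm and Frobenius–Lipschitz constant are $O(\eta)$. The second is $\eta s\chi_1\chi_2'/|x'|$ times the projection onto the complement of that plane. This scalar is $O(\eta)$ and has gradient $O(\eta/\sqrt m)$. The projection has Frobenius norm at most $\sqrt m$, and its directional derivatives have Frobenius norm $O(1/\sqrt m)$. So for a small absolute constant $\eta$, the perturbed potentials are admissible.

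We also use Gaussian concentration. If $Y$ is Gaussian with covariance at most $2I$, then
$$\mathbb P\Big(\big||Y|-(\mathbb E|Y|^2)^{1/2}\big|>g/4\Big)\le2e^{-cg^2}.\tag{21}$$
Further, $\mathbb E_{\mu_0}(|x'|-\sqrt m)^2\le2$, so $\mu_0\{||x'|-\sqrt m|\le2\}\ge1/2$.

**Part (i).** Let
$$V_\pm(x)=V_0(x)-\eta\,\psi(\pm x_1-604)\,\psi(|x'|-\sqrt m),$$
with targets $\mu_\pm$. We make no attempt to optimize constants. The number $p=\int(e^{V_0-V_\pm}-1)\,\mathrm d\mu_0$ is bounded below by a positive absolute constant. Hence, for an absolute $\varepsilon_0>0$,
$$|\mathbb E_{\mu_\pm}f-\mathbb E_{\mu_0}f|=\frac p{2(1+p)}>2\varepsilon_0.$$

Consider ULA for $V_0$ and condition on $X_0$. Then $X_k=(1-h)^kX_0+G_k$ with $G_k\sim\mathcal N(0,\sigma^2(1-(1-h)^{2k})I_d)$. Thus
$$\bar r_k^{\,2}:=\mathbb E|X_k'|^2=\sigma^2m-(1-h)^{2k}(\sigma^2m-|X_0'|^2).$$
By (21) and $K\le\exp(ch^2d)$, with probability at least $0.99$ we have $||X_k'|-\bar r_k|\le g/4$ for all $k\le K$. On this event, the chain can visit the shell $||x'|-\sqrt m|\le3$ only at times in the deterministic set
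$$\mathcal T=\{k:|\bar r_k-\sqrt m|\le g/2\}.$$

For $k\in\mathcal T$, the number $\sigma^2m-\bar r_k^{\,2}$ lies between $g\sigma\sqrt m/2$ and $3g\sigma\sqrt m$. It is also proportional to $(1-h)^{2k}$. Since $\log6<2$, the set $\mathcal T$ is contained in an interval $[k_0,k_0+1/h]$ with $k_0\ge0$ an integer.

The first coordinate satisfies $G_{k+1,1}-G_{k,1}=-hG_{k,1}+\sqrt{2h}\,\xi_k$ with independent standard normal $\xi_k$, and $\mathbb EG_{k,1}^2\le2$. Summing the increments and using Doob's inequality gives
$$\mathbb E\max_{k_0\le k\le k_0+1/h}|G_{k,1}|\le\sqrt2+\sqrt2+2\sqrt2<6.$$
So with probability at least $0.99$ this maximum is at most $600$.

Let $E_\pm$ be the event that the chain avoids the support of $V_\pm-V_0$ up to time $K$. When both events above occur, $E_+$ holds if $X_{0,1}\le0$, and $E_-$ holds otherwise. Averaging over $X_0$ gives $\mathbb P(E_+)+\mathbb P(E_-)\ge0.98$. Suppose $\mathbb P(E_+)\ge0.49$, the other case being symmetric.

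Run the chains for $V_0$ and $V_+$ with the same starting point and noise, and give the estimator the same auxiliary randomness. On $E_+$ the two records coincide, and so do the two estimates. One number cannot be within $\varepsilon_0$ of both expectations. The two error probabilities therefore sum to at least $0.49$, and one of them exceeds $1/5$.

**Part (ii).** Now let
$$V_\pm(x)=V_0(x)\mp\eta g\,x_1\psi(x_1/g)\,\psi\big(6(|x'|-\sqrt m)/g\big).$$
We have $V_+\ge V_0$ on $\{x_1\le0\}$, while
$$\int e^{V_0-V_+}\,\mathrm d\mu_0\ge\frac12\int_{-2g}^{2g}e^{\eta gt}\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,\mathrm dt\ge\frac14e^{\eta^2g^2/2}.$$
Hence $\mu_+\{x_1\le0\}\le2e^{-\eta^2g^2/2}\le0.01$. By symmetry, $\mu_-\{x_1>0\}\le0.01$.

In the new coordinates $X_0\sim\mathcal N(0,\frac32I_d)$. Under $V_0$, each $X_k$ is then centered Gaussian with covariance between $\sigma^2I_d$ and $\frac32I_d$. By (21), with probability at least $0.99$ we have $|X_k'|\ge\sqrt m+3g/4$ for all $k\le K$. Both perturbations vanish for $|x'|\ge\sqrt m+g/2$. On this event the records for $V_+$ and $V_-$, generated with the same starting point and noise, coincide. ∎

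### A.7 Proofs of Theorem 3.5 and Proposition 2.1

*Proof of Theorem 3.5.* For (i), let $a=\frac13\min\{\gamma-\frac12,\frac\gamma2\}$ and $b=\lceil d^a\rceil$. Then $b^2\delta\to0$ as $d\to\infty$, and $\ell\le6+\gamma/a$ for large $d$. Theorem 3.2 gives the run length, and Appendix B the running time.

In (ii), the lower bounds follow from Theorem 3.4(i), because $\mathcal V_{\rm F}(2)\subseteq\mathcal V_{\rm F}(\kappa)\subseteq\mathcal V(\kappa)$. The upper bound follows from Theorem 3.3 with $\varepsilon=\varepsilon_0$, since $nh^3\to0$ and $nh^3d\le C\kappa d^{1-2\gamma}\log d$ for large $d$. ∎

*Proof of Proposition 2.1.* Each $X_k$ has law $\mathcal N(0,\sigma^2I_d)$ with $1\le\sigma^2\le1.06$. Given the past, $X_K$ is Gaussian with covariance $2hI_d$. By Anderson's inequality, it falls in any given ball of radius $\sqrt{hd}$ with probability at most $\mathbb P(\chi_d^2\le d/2)$. Chi-squared tail bounds and a union bound show that, with probability at least $1-Ce^{-cd}$,
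$$0.9d\le|X_k|^2\le1.1d\quad(k\le K),\qquad|X_K-T(X_j)|^2\ge hd\quad(j<K).$$
On this event, $\sum_{j<K}q(X_K|X_j)\le K(4\pi h)^{-d/2}e^{-d/4}$. For $k<K$, on the other hand,
$$\sum_{j<K}q(X_k|X_j)\ge q(X_k|X_k)\ge(4\pi h)^{-d/2}e^{-0.03d}.$$
Also $\rho(X_k)/\rho(X_K)\le e^{0.1d}$. Hence $\sum_{1\le k<K}\hat w(X_k)\le K^2e^{-0.12d}\,\hat w(X_K)$. ∎

## Appendix B. Runtime considerations

Given $V$ and $\nabla V$ along the run, each ratio costs $O(d)$ arithmetic operations, because
$$\log r(x,y)=V(x)-V(y)+\tfrac12(y-x)\cdot\big(\nabla V(x)+\nabla V(y)\big)+\tfrac h4\big(|\nabla V(x)|^2-|\nabla V(y)|^2\big).$$
All window weights follow from the cumulative sums of $\log r_k$. Their total cost is $O(Kd)$, compared with $O(K^2d)$ for a direct evaluation of the MCIS weights.

A pruned weight is computed by the scalar version of the recursion in Appendix A.4.

1. Assign the polynomial $1+z(r_{k-n+i}-1)$ to the singleton $\{i\}$.
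2. For each larger block, multiply the polynomials of its children and replace each $z^j$ by $z^{\lceil j/2\rceil}$.
3. Multiply the polynomials of the $M$ blocks of level $\ell$, and add the coefficients of $z^0,\dots,z^M$.

Terms of degree above $2^\ell M$ never contribute and can be discarded throughout. One weight therefore costs $O(n\,4^\ell M^2)$ operations. Since $2^\ell M\le n\le K$, the pruned estimator runs in time polynomial in $K$ and $d$.
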